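# On the Bayesian Regret of Exact and Sampled Posterior Quantiles in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-UCB draws the arm whose mean has the largest posterior quantile of order $1-1/t$. In linear bandits with non-conjugate priors, this quantile is estimated from posterior samples. We ask how well the algorithm performs when its prior is correct, and whether it benefits from a more accurate estimate. We determine the exponent of the worst-case Bayesian regret in every dimension $d$, for every polynomial quantile schedule, with exact or sampled quantiles. Exact Bayes-UCB has regret of order $\sqrt n$, up to logarithms, for all priors and arm sets in the unit ball if and only if $d\le 6$. In higher dimension its worst-case regret is of order $n^{1-2/(d-2)}$. If the quantile is estimated by the $k$-th largest of $kt$ samples, the critical dimension becomes $6+8/(k-1)$. A better estimate can thus make the algorithm polynomially worse, and this happens on a single fixed problem. For exact quantiles and log-concave priors, the critical dimension is 8.

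## 1 Introduction

A bandit algorithm can use a posterior distribution by sampling from it, as Thompson sampling does, or by computing its quantiles. The second approach gives the Bayes-UCB algorithm of Kaufmann, Cappé and Garivier [11], who proved it asymptotically optimal for independent Bernoulli arms. Kaufmann [10] extended this result to exponential families. The algorithm is also proposed in [11] for linear bandits, including a sparse model in which the quantiles are estimated by Gibbs sampling. We study this use of Bayes-UCB in the most favorable situation, where the parameter really is drawn from the prior.

In the linear bandit model, the arms form a compact subset $\mathcal U$ of the Euclidean unit ball of $\mathbb R^d$, and a parameter $\theta$ is drawn from a known prior $\Pi^0$. At round $t$ the agent draws $U_t\in\mathcal U$ and receives $X_t=U_t'\theta+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The Bayesian regret is

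$$R_n^B=\mathbb E\left[\sum_{t=1}^n\Big(\max_{u\in\mathcal U}u'\theta-U_t'\theta\Big)\right].$$

Russo and Van Roy [16] showed that Thompson sampling has $R_n^B=O(d\sqrt n\log n)$ for every prior on the unit ball. No strategy can guarantee a smaller power of $n$.

The known guarantees for quantile rules are narrower. Srinivas et al. [17] and Atsidakou et al. [3] treat dependent arms under Gaussian priors, and pay for a union bound over the arms or over a discretization. Huang, Lam and Zhang [9] obtain frequentist bounds using the quantiles of an inflated distribution built around the ridge estimate, in place of the posterior. Ben Yahmed et al. [5] show that narrow ellipsoidal confidence bounds suffice on curved arm sets and can fail on polygons. Hamidi and Bayati [7] show that Thompson sampling can fail for a time exponential in $d$ when its model is wrong. To our knowledge, the regret of Bayes-UCB under a correct but arbitrary prior has not been determined.

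Sampled quantiles are used in [11] and [18], and [10] suggests that relying on several samples may make Bayes-UCB more robust than Thompson sampling. The theory of approximate inference in bandits [15, 8, 9] treats the error as a defect, and asks how much of it can be tolerated. One would therefore expect the algorithm to improve as the number of samples grows.

We show that the opposite happens. Section 2 defines a family of algorithms that runs from the crudest estimate of the quantile to the exact one. Section 3 gives the worst-case regret of each of them, with upper and lower bounds that match up to logarithms. The exponent comes from the approximation of convex sets by polytopes, combined with a birthday problem among the samples. Section 4 exhibits a fixed problem on which these rates are attained, and then treats log-concave and sparse priors. The proofs are in the appendix.

## 2 Bayes-UCB with exact and sampled quantiles

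Let $\Pi^t$ be the posterior after $t$ rounds, and let $\alpha_t=t^{-\beta}$ with $\beta>0$. The choice recommended in [11] is $\beta=1$. The exact index of arm $u$ is

$$q_u(t)=\sup\{x:\ \Pi^{t-1}(u'\theta\ge x)\ge\alpha_t\}.$$

It satisfies

$$\Pi^{t-1}\big(u'\theta>q_u(t)\big)\le\alpha_t\le\Pi^{t-1}\big(u'\theta\ge q_u(t)\big).\tag{1}$$

A Monte Carlo implementation replaces $\Pi^{t-1}$ by the empirical distribution of a posterior sample, shared by all arms. If the sample has size $\lfloor k/\alpha_t\rfloor$, the index of $u$ becomes the $k$-th largest sampled value of $u'\theta$. We call $k$ the *rank*. It is the number of sample points in the tail being estimated, so it measures the accuracy of the estimate. The exact algorithm is given rank $k=\infty$.

**Algorithm 1** Bayes-UCB of rank $k$

> **Require:** prior $\Pi^0$, exponent $\beta>0$, rank $k\in\{1,2,\dots,\infty\}$
>
> **for** $t=1$ to $n$ **do**
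> 1. If $k=\infty$, compute the exact indices $q_u(t)$.
> 2. Otherwise, draw $m_t=\lfloor k/\alpha_t\rfloor$ fresh independent points $\theta_i$ from $\Pi^{t-1}$, and let $q_u(t)$ be the $k$-th largest of the numbers $u'\theta_i$.
> 3. Draw an arm $U_t\in\arg\max_u q_u(t)$, observe $X_t$ and compute $\Pi^t$.

The index is upper semicontinuous in $u$, so the maximum is attained. Ties are broken by any measurable rule.

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and

$$D=\frac{d-2}{2}.$$

The letters $c$ and $C$ denote positive constants that depend only on $(d,k,\beta)$ and may change from line to line. The notation $\tilde O$ hides a factor $C(\log n)^C$.

## 3 Analysis for arbitrary priors

Let $\mathcal R_n$ be the supremum of the Bayesian regret of Algorithm 1 over all arm sets and all priors in the unit ball of $\mathbb R^d$.

**Theorem 1** *Let $d\ge1$, $\beta>0$ and $k\in\{1,2,\dots,\infty\}$. Define*

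$$\rho=\max\left\{1,\ \Big(1-\frac1k\Big)\frac{d-2}{2}\right\},\qquad \gamma=\max\left\{\frac12,\ 1-\frac{\beta+1/k}{\rho}\right\}.$$

*Then*

$$c\,n^{\gamma}\le\mathcal R_n\le C\,n^\gamma(\log n)^C .$$

*If $k=\infty$, $d\ge5$ and $\gamma>1/2$, the upper bound holds without the logarithmic factor.*

For $\beta=1$, the exponent is $1/2$ exactly when $k=1$ or $d\le6+8/(k-1)$:

| rank $k$ | 1 | 2 | 3 | 4, 5 | 6 to 9 | 10 or more, or exact |
|---|---|---|---|---|---|---|
| largest $d$ with regret $\tilde O(\sqrt n)$ | no limit | 14 | 10 | 8 | 7 | 6 |

In dimension 10, for instance, the exponent is $1/2$ with $3t$ samples at round $t$, $5/8$ with $5t$ samples, and $3/4$ with exact quantiles.

The theorem also shows how to tune the exact algorithm. Its worst-case regret is $\tilde O(\sqrt n)$ if and only if $\beta\ge\max\{1/2,(d-2)/4\}$.

The difficulty is that (1) controls one arm at a time, while there may be infinitely many arms. The next lemma bounds the number of arms that have to be controlled.

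**Lemma 1** *Let $d\ge3$, let $\mathcal C\subset\mathbb R^d$ be compact and nonempty, and put $h(\theta)=\max_{b\in\mathcal C}b'\theta$. Let $B$ be a ball of radius 1 with arbitrary center, and let $0<y<x$ and $0<\eta\le1$. The points of $B$ at distance at least $\eta$ from $\{h\le x\}$ can be covered by at most*

$$C\,\frac{x}{x-y}\,\eta^{-D}$$

*half-spaces $\{\theta:b'\theta>y\}$ with $b\in\mathcal C$.*

Suppose that the elements of $\mathcal C$ have norm at most $L$. A point with $h>x$ is then at distance at least $(x-y)/(2L)$ from $\{h\le(x+y)/2\}$. Hence $B\cap\{h>x\}$ is covered by at most

$$C\,\frac{x}{x-y}\Big(1+\frac{L}{x-y}\Big)^{D}\tag{2}$$

half-spaces $\{b'\theta>y\}$ with $b\in\mathcal C$.

A net of the arms would give the exponent $d$ in (2), and Dudley's theorem on polytope approximation [6] would give $(d-1)/2$. Lemma 1 gains a further $1/2$ because $h$ is positively homogeneous. This gain is needed to obtain the exact rate.

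The role of the rank can be understood as follows. Suppose that the agent keeps drawing a well-known arm, and that the parameters under which it is $\epsilon$-suboptimal are spread over $M\approx\epsilon^{-D}$ cells, each with its own better arm. The exact algorithm reacts only when a single cell has posterior mass $\alpha_t$. The sampled algorithm reacts as soon as $k$ points fall in any one cell. As in the birthday problem [12], this takes only about $M^{1-1/k}$ points, which explains $\rho$. Moreover, such a coincidence need only occur in a few of the $n$ rounds, because the resulting draws are informative. This explains the term $1/k$ added to $\beta$.

For $k=1$ a single point is enough. Taking the best of several posterior samples is an old idea [2], and our argument in that case is essentially that of [16].

## 4 Particular priors

### 4.1 A fixed problem that attains the rates

The worst case in Theorem 1 may depend on $n$, $k$ and $\beta$. The phenomenon does not require this. Consider

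$$\mathcal U=\{e_1\}\cup\{(0,a):a\in\mathbb R^{d-1},\ |a|=1\},\qquad\theta=\tfrac12(1-Z,\ \omega),\tag{3}$$

where $e_1$ is the first basis vector, and $Z\in\mathbb R$ and $\omega\in\mathbb R^{d-1}$ are independent. We call the arms $(0,a)$ *side arms*. Drawing $e_1$ reveals nothing about them. Trapping an algorithm on an uninformative arm is a familiar device, used for example in [7, 5].

**Proposition 1** *In (3), let $\omega$ be uniform on the unit sphere, $\mathbb P(Z=0)=1/2$, and $\mathbb P(Z=2^{-j})=1/(2j(j+1))$ for $j\ge1$. For every $(k,\beta)$ such that $\rho>1$ and $\gamma>1/2$, and every $n\ge2$,*

$$R_n^B\ge c\,n^\gamma/(\log n)^4 .$$

When $\beta\ge1/2$, the condition $\gamma>1/2$ implies $\rho>1$. Take $\beta=1$ and $d\ge15$. On this one problem, every increase of $k$ strictly increases the exponent of the regret.

### 4.2 Log-concave priors

Log-concavity of the prior raises the critical dimension but does not remove it. We call a prior log-concave if it has a log-concave density on its affine hull.

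**Theorem 2** *Let $k=\infty$ and $d\ge4$.*

*(i) The supremum of $R_n^B$ over all arm sets and all log-concave priors in the unit ball lies between $cn^{\gamma'}$ and $\tilde O(n^{\gamma'})$, where $\gamma'=\max\{1/2,\,1-4\beta/d\}$.*

*(ii) In (3), let $Z$ be uniform on $[-1/2,1/2]$ and $\omega$ uniform in the unit ball. If $d>12\beta$, then $R_n^B\ge c\,n^{1-6\beta/d}$ for every $n\ge2$.*

For $\beta=1$, the critical dimension is therefore 8. By (ii), from dimension 13 onwards the algorithm misses the rate $\sqrt n$ even when the prior is the uniform distribution on a fixed solid cylinder.

### 4.3 Sparse linear bandits

For sparse parameters, the exponent depends only on the number of nonzero coordinates. The Gaussian and spike-and-slab priors of [11] do better than the worst case, because they are finite mixtures of Gaussians.

**Proposition 2** *(i) If the supremum defining $\mathcal R_n$ is restricted to priors on vectors with at most $p$ nonzero coordinates, where $1\le p\le d$, the two bounds of Theorem 1 hold with $p$ in place of $d$ in the definition of $\rho$.*

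*(ii) If $k=\infty$ and $\Pi^0$ is a finite mixture of possibly degenerate Gaussians, then $R_n^B=\tilde O(n^{\max\{1/2,\,1-\beta\}})$. Here the constants may also depend on $\Pi^0$, but not on $\mathcal U$.*

## 5 Conclusion

A correct prior and exact inference do not suffice for Bayes-UCB to have regret of order $\sqrt n$. With the quantile of order $1-1/t$, this rate is guaranteed up to dimension 6 for arbitrary bounded priors, up to dimension 8 for bounded log-concave priors, and in every dimension for Gaussian mixtures. Sampling error supplies part of the missing exploration, and the largest sampled value supplies all of it.

These results concern the power of $n$ in fixed dimension. We have not optimized the constants, which may grow quickly with $d$. We have also assumed independent posterior samples, and the effect of the correlations within a Markov chain remains open.

## A Proof of Lemma 1

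We use two classical facts in $\mathbb R^{d-1}$.

- **Dudley's theorem [6].** Let $Q$ be a convex body contained in a ball of radius $\sigma$, and let $0<\zeta\le\sigma$. Some polytope with at most $C(\sigma/\zeta)^{(d-2)/2}$ facets contains $Q$ and lies within distance $\zeta$ of it.
- **Helly's theorem.** If a family of compact convex sets has empty intersection, so does a subfamily of at most $d$ sets.

Let $T$ be the set to be covered. For $z>0$, write $L_z=\{h\le z\}$. This set is closed and convex, and it contains the origin. In particular $|\theta|\ge\eta$ on $T$.

**Reduction to hyperplanes** Let $\lambda=\max\{1/2,y/x\}$. For $\theta\in T$, let $R$ be the largest integer power of $\lambda$ not exceeding $\|\theta\|_\infty$. Put $\theta^\circ=\mu\theta$, where $\mu=R/\|\theta\|_\infty\in(\lambda,1]$. Since $y/\mu\le x$, homogeneity gives

$$\operatorname{dist}(\theta^\circ,L_y)=\mu\operatorname{dist}(\theta,L_{y/\mu})\ge\mu\operatorname{dist}(\theta,L_x)\ge\eta/2 .$$

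Also, $b'\theta^\circ>y$ implies $b'\theta>y$. It is therefore enough to cover the points $\theta^\circ$.

Group these points by the value of $R$ and by a facet of the cube $[-R,R]^d$ that contains them. Two points of one group satisfy $\|\theta^\circ-\vartheta^\circ\|_\infty\le2R$, and also

$$\|\theta^\circ-\vartheta^\circ\|_\infty\le 2R\,\frac{\|\theta-\vartheta\|_\infty}{\|\theta\|_\infty}\le4 .$$

The group thus lies in a $(d-1)$-dimensional ball $F$ of radius $\sigma=4\sqrt d\min\{R,1\}$, within the hyperplane of the facet. As $R\ge\eta/(2\sqrt d)$, we have $\sigma\ge\eta$.

**Covering one group** We work in this hyperplane. Let $Q=F\cap L_y$. If $Q$ is nonempty, apply Dudley's theorem with $\zeta=\eta/8$ to the closed $\eta/8$-neighborhood of $Q$. The resulting polytope contains $Q$ in its interior. It lies within $\eta/4$ of $Q$, so it contains no point of the group. The closed outer half-spaces $H$ of its facets therefore cover the group and are disjoint from $Q$. There are at most $C(\sigma/\eta)^D$ of them. If $Q$ is empty, take the whole hyperplane as the only $H$.

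For each $H$, the compact convex sets $F\cap H\cap\{b'\theta\le y\}$, $b\in\mathcal C$, have intersection $H\cap Q=\emptyset$. By Helly's theorem, at most $d$ half-spaces $\{b'\theta>y\}$ cover $F\cap H$.

**Counting** We have used at most $C\eta^{-D}\sum_R\min\{R,1\}^D$ half-spaces. Since $D\ge1/2$, the values $R\le1$ contribute at most $\sum_{i\ge0}\lambda^{i/2}\le2/(1-\lambda)$ to the sum.

On $B$, the norm $\|\theta\|_\infty$ ranges over an interval of length at most 2. The values $R>1$ are therefore within a factor 6 of one another, and there are at most $3/(1-\lambda)$ of them. Finally, $1-\lambda\ge(x-y)/(2x)$. $\square$

## B Proof of Theorem 1

For the upper bounds we may assume $d\ge3$, since embedding a lower-dimensional problem in $\mathbb R^3$ does not change $\rho$. Define

$$V_t=I+\sum_{i<t}U_iU_i',\qquad\hat\theta_t=V_t^{-1}\sum_{i<t}U_iX_i,\qquad E_t=\{\vartheta:\|\vartheta-\hat\theta_t\|_{V_t}\le r\},$$

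where $\delta=n^{-\beta-1}$ and $r=S+\sqrt{2\log(1/\delta)+d\log(1+n)}$, with $S=1$. Abbasi-Yadkori et al. [1] show that, for any strategy and any fixed $\theta$ with $|\theta|\le S$, the probability that $\theta\notin E_t$ for some $t\le n$ is at most $\delta$. They also give the deterministic bound

$$\sum_{t=1}^n\|U_t\|^2_{V_t^{-1}}\le2d\log(1+n).\tag{4}$$

In particular, $\delta_t=\Pi^{t-1}(E_t^c)$ satisfies $\mathbb E[\delta_t]\le\delta$.

### B.1 Upper bound for exact quantiles

By Markov's inequality, $\mathbb P(\delta_t\ge\alpha_t)\le1/n$. The rounds where this happens contribute at most 2 to $R_n^B$.

Consider a round with $\delta_t<\alpha_t$, and let $w_t=r\|U_t\|_{V_t^{-1}}$. By (1), some $\vartheta\in E_t$ has $U_t'\vartheta\ge q_{U_t}(t)$. The function $\theta\mapsto U_t'\theta$ varies by at most $2w_t$ on $E_t$, so

$$U_t'\theta\ge q_u(t)-2w_t\qquad\text{for all }\theta\in E_t,\ u\in\mathcal U.\tag{5}$$

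Using (1) again,

$$\Pi^{t-1}\big((u-U_t)'\theta>2w_t\big)\le\alpha_t+\delta_t\le2\alpha_t\qquad\text{for all }u\in\mathcal U.\tag{6}$$

The regret of the round is $h(\theta)=\max_u(u-U_t)'\theta\le2$. Apply (2) with $\mathcal C=\mathcal U-U_t$, $L=2$, $x=\epsilon$ and $y=\epsilon/2$. Together with (6), it gives

$$\Pi^{t-1}(h>\epsilon)\le C\alpha_t\epsilon^{-D}\qquad\text{for }4w_t<\epsilon\le2.\tag{7}$$

The posterior mean of $h$ is thus at most

$$4w_t+\int_0^2\min\{1,C\alpha_t\epsilon^{-D}\}\,d\epsilon .$$

The integral is at most $C\alpha_t^{1/D}$ if $d\ge5$, and at most $C\alpha_t\log(e/\alpha_t)$ if $d\le4$. By (4), $\sum_tw_t\le C\sqrt n\log n$. Summing over $t$ proves both upper bounds for $k=\infty$.

### B.2 Upper bound for sampled quantiles

We first study a single round, in coordinates where $E_t$ is a ball of radius 1.

**Lemma 2** *Let $\mathcal U$ be a compact subset of the unit ball, and let $\pi$ be a distribution on a ball $B$ of radius 1 with arbitrary center $\bar\theta$. Let $k<\infty$, $0<\alpha\le1$ and $m=\lfloor k/\alpha\rfloor$, and let $\theta,\theta_1,\dots,\theta_m$ be independent with law $\pi$. Let $U$ be the arm selected from $\theta_1,\dots,\theta_m$ by the rule of rank $k$. Suppose that $\mathbb E|U|^2\le s^2$ with $0<s\le1$, and put $J=\lceil\log_2(2/s)\rceil$. Then*

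$$\mathbb E\Big[\max_uu'\theta-U'\theta\Big]\le CJs+CJ^4\big(\alpha s^{2/k}\big)^{1/\rho}.$$

*For $k=1$, the left-hand side is at most $4s$.*

**Proof of Lemma 2** Let $\ell=\max_u(u'\bar\theta-|u|)$, and let $v$ be the largest index. The index of any arm $u$ is within $|u|$ of $u'\bar\theta$. Hence

$$\ell\le v\le U'\bar\theta+|U|\le\ell+2|U|.\tag{8}$$

It follows that, for all $\vartheta\in B$ and $u\in\mathcal U$,

$$u'\vartheta\le\ell+2|u|,\qquad U'\vartheta\ge\ell-2|U|.\tag{9}$$

If $k=1$, then $\mathbb E[\max_uu'\theta]=\mathbb E[\max_uu'\theta_1]\le\mathbb E[v]\le\ell+2s$, and (9) concludes. We now assume $k\ge2$.

Some possible value $u_0$ of $U$ has $|u_0|\le s$. Fix it. By (8) and (9), $u_0'\bar\theta\ge\ell-s$, and $|u_0'\vartheta-\ell|\le2s$ on $B$. With $h(\vartheta)=\max_u(u-u_0)'\vartheta$, we obtain $0\le h\le4$ on $B$ and

$$\mathbb E\Big[\max_uu'\theta-U'\theta\Big]\le\mathbb E[h(\theta)]+4s.\tag{10}$$

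*Splitting by the norm of the better arm.* For $0\le j\le J$, let

$$s_j=2^js,\qquad h_j(\vartheta)=\max_{u\in\mathcal U,\ |u|\le s_j}(u-u_0)'\vartheta .$$

Then $s_j\le4$, $h_J=h$, and $h_j\le2s_j+2s\le4s_j$ on $B$. Fix $\epsilon\ge8Js$ and put $x_j=\frac\epsilon2(1+j/J)$. Since $h_0\le x_0$ on $B$ and $x_J=\epsilon$, the set $B\cap\{h>\epsilon\}$ is covered by

$$G_j=B\cap\{h_j>x_j\}\cap\{h_{j-1}\le x_{j-1}\},\qquad1\le j\le J.$$

Fix $j$ such that $G_j$ is nonempty. This forces $8s_j>\epsilon$. Apply (2) to $h_j$, with $L=2s_j$, $x=x_j$ and $y=x_{j-1}+\epsilon/(4J)$. It lets us partition $G_j$ into

$$M\le CJ\,(8Js_j/\epsilon)^D\tag{11}$$

cells, each contained in a half-space $\{(u-u_0)'\vartheta>y\}$ with $u\in\mathcal U$.

Let $\tau=u_0'\bar\theta+s+x_{j-1}$, so that $\tau\ge\ell+4s$. We have $y\ge x_{j-1}+2s$, and $|u_0'(\vartheta-\bar\theta)|\le s$ on $B$. Therefore:

- (a) each cell has an arm $u$ such that $u'\vartheta>\tau$ throughout the cell;
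- (b) every arm with $|u|\le s_{j-1}$ satisfies $u'\vartheta\le\tau$ throughout $G_j$.

*Coincidences are rare.* Let $A$ be the event that some cell contains at least $k$ sample points. Let $N$ be the event that all arms of norm at most $s_{j-1}$ have index at most $\tau$. By (8),

$$\mathbb P(v>\tau)\le\mathbb P(|U|>2s)\le1/4 .$$

By (a), $A$ implies $v>\tau$. So does the complement of $N$. Thus $\mathbb P(A)\le1/4$ and $\mathbb P(N)\ge3/4$.

Condition on the set of $i$ such that $\theta_i\in G_j$, and let $\nu$ be its size. The event $A$ depends only on the points inside $G_j$. By (b), the event $N$ depends only on the points outside $G_j$. The two events are therefore conditionally independent.

Both conditional probabilities are nondecreasing functions of $\nu$. Indeed, adding a point inside $G_j$ preserves $A$, and removing a point outside $G_j$ preserves $N$. Chebyshev's association inequality then gives $\mathbb P(A\cap N)\ge\mathbb P(A)\mathbb P(N)$. On $A\cap N$, the selected arm has norm greater than $s_{j-1}$. Consequently

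$$\mathbb P(A)\le\tfrac43\,\mathbb P(|U|>s_{j-1})\le6\,(s/s_j)^2.\tag{12}$$

*From coincidences to mass.* Let $p_i$ be the mass of cell $i$, and let $\phi_i\le1/4$ be the probability that it contains at least $k$ points. Mallows' inequality [14] states that multinomial counts $N_i$ satisfy $\mathbb P(N_i\le a_i\text{ for all }i)\le\prod_i\mathbb P(N_i\le a_i)$. Hence $1-\mathbb P(A)\le\exp(-\sum_i\phi_i)$, and so $\sum_i\phi_i\le2\,\mathbb P(A)$.

The sample contains $k$ disjoint blocks of $g=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ points. Requiring each block to hit cell $i$ shows that $\phi_i\ge(1-e^{-gp_i})^k$. Therefore

$$gp_i\le-\log\big(1-\phi_i^{1/k}\big)\le\frac{\phi_i^{1/k}}{1-4^{-1/k}} .$$

We sum over the cells and use Hölder's inequality, then (12) and (11). Since $8Js_j/\epsilon\ge1$ and $(1-1/k)D\le\rho$,

$$\pi(G_j)\le C\alpha M^{1-1/k}\,\mathbb P(A)^{1/k}\le C\alpha J\Big(\frac{Js_j}{\epsilon}\Big)^{\rho}\Big(\frac s{s_j}\Big)^{2/k}.$$

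As $\rho\ge1\ge2/k$ and $s_j\le4$, the factor $s_j^{\rho-2/k}$ is bounded. Summing over $j$ gives $\pi(h>\epsilon)\le CJ^{2+\rho}\alpha s^{2/k}\epsilon^{-\rho}$. A probability is at most its $\rho$-th root, so

$$\pi(h>\epsilon)\le CJ^3\big(\alpha s^{2/k}\big)^{1/\rho}/\epsilon .$$

Integrating over $8Js\le\epsilon\le4$ and using (10) proves the lemma. $\square$

**Summation over the rounds** Condition on the past at round $t$. Replace $\Pi^{t-1}$ by $\Pi^{t-1}(\cdot\mid E_t)$, or by any distribution on $E_t$ if $\delta_t=1$. This changes the law of $(\theta,\theta_1,\dots,\theta_{m_t})$ by at most $(m_t+1)\delta_t$ in total variation, and

$$\sum_{t=1}^n\mathbb E[(m_t+1)\delta_t]\le k+1 .$$

The replacement therefore costs at most $2(k+1)$ in total regret.

Let $\bar U_t$ be the arm selected under the modified law. Let $\sigma_t^2$ be the larger of $1/n$ and the conditional expectation of $\|\bar U_t\|^2_{V_t^{-1}}$. Then $\sigma_t\le1$, and by (4) and the total variation bound, $\sum_t\mathbb E[\sigma_t^2]\le C\log n$.

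The change of variables $u\mapsto V_t^{-1/2}u$, $\theta\mapsto V_t^{1/2}\theta/r$ divides all means and indices by $r$, and maps $E_t$ to a ball of radius 1. Lemma 2 applies with $s=\sigma_t$ and $J\le C\log n$. For $k=1$ it gives $R_n^B\le C\sqrt n\log n$. For $k\ge2$ it gives

$$R_n^B\le\tilde O(1)\Big(\sqrt n+\sum_{t=1}^nt^{-\beta/\rho}\,\mathbb E\big[\sigma_t^{2/(k\rho)}\big]\Big).$$

By Hölder's inequality with exponent $k\rho\ge2$, the last sum is at most

$$\Big(\sum_t\mathbb E[\sigma_t^2]\Big)^{\frac1{k\rho}}\Big(\sum_tt^{-\frac{k\beta}{k\rho-1}}\Big)^{1-\frac1{k\rho}}=\tilde O\big(1+n^{1-(\beta+1/k)/\rho}\big).$$

This proves the upper bound.

### B.3 Lower bounds

Write $\kappa=(\beta+1/k)/\rho$. We must produce problems with regret at least $c\sqrt n$ and at least $cn^{1-\kappa}$.

**The bound $\sqrt n$** Take the arms $\pm e_1$ and $\theta=xe_1/\sqrt n$, with $x$ uniform on $[-1/2,1/2]$. The Kullback-Leibler divergence between the laws of the game under $x$ and $-x$ is $2x^2\le1/2$. By Pinsker's inequality, given $|x|$, any strategy draws the wrong arm with probability at least $1/4$ at each round. Hence $R_n^B\ge\sqrt n/8$.

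**The case $\rho=1$** Take the arms $0$ and $e_1$. Let $\theta=e_1$ with probability $p=cn^{-\kappa}$, and $\theta=-e_1$ otherwise. Drawing $0$ leaves the posterior unchanged. Under the prior, the exact index of $e_1$ is $-1$, since $p<\alpha_n$. Its sampled index is $-1$ except with probability at most $(m_tp)^k\le1/(2n)$, for $c$ small.

Whatever $\theta$ is, the algorithm thus draws only $0$ with probability at least $1/2$. Hence $R_n^B\ge np/2$.

**The case $\rho>1$** Here $k\ge2$ and $\rho=(1-1/k)D$. Take (3) with $\omega$ uniform on the unit sphere of $\mathbb R^{d-1}$. As long as only $e_1$ has been drawn, $\omega$ remains uniform and independent of $Z$ under the posterior.

A cap $\{a'\omega\ge1-\epsilon\}$ has diameter at most $2\sqrt{2\epsilon}$, and a ball of radius $x$ has mass at most $Cx^{d-2}$. So, by (1), no side arm has exact index at least $(1-\epsilon)/2$ when

$$C\epsilon^D<\alpha_t.\tag{13}$$

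For finite $k$, a side arm can reach this index only if $k$ sampled values of $\omega$ are within $2\sqrt{2\epsilon}$ of one another. The probability of this is at most

$$m_t^k\,(C\epsilon^D)^{k-1}\le C\,t^{k\beta}\epsilon^{k\rho}.\tag{14}$$

Now let $Z$ be the constant $\epsilon=cn^{-\kappa}$, so that the index of $e_1$ is $(1-\epsilon)/2$. For $c$ small and all $t\le n$, condition (13) holds if $k=\infty$, and (14) is at most $1/(2n)$ if $k<\infty$. With probability at least $1/2$, only $e_1$ is drawn. The best mean is $1/2$, so $R_n^B\ge n\epsilon/4$. $\square$

Finitely many arms suffice in the last construction. Restricting $a$ to a $\sqrt\epsilon$-net of the sphere at most halves the gap. For $k=\infty$ and $\beta=1$, this leaves $O(n)$ arms.

## C Proofs for Section 4

### C.1 Proof of Proposition 1

We have $\kappa=1-\gamma<1/2$. Let $\epsilon_t=c\,t^{-\kappa}/\log^2(et)$. Choose $c\le1/2$ so small that, with $\epsilon=\epsilon_t$, condition (13) holds for all $t$ if $k=\infty$, and (14) is at most $b_t=1/(2t\log^2(et))$ if $k<\infty$.

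Consider a fictitious game in which the indices are computed but $e_1$ is always drawn. It coincides with the real game for as long as $e_1$ has the strictly largest index. Let $W_t=\xi_1+\dots+\xi_t$ and

$$\Omega=\{W_{t-1}\ge-(t-1)\epsilon_t/8\ \text{ for all }t\ge2\}.\tag{15}$$

Since $\kappa<1/2$, the law of the iterated logarithm shows that $\inf_{t\ge2}\big(W_{t-1}-\xi_1+(t-1)\epsilon_t/8\big)$ is almost surely finite. This infimum is independent of $\xi_1$, which is unbounded above. Hence $\mathbb P(\Omega)>0$, and this probability does not depend on $n$.

Let $z$ be the power of 2 in $(\epsilon_n/8,\epsilon_n/4]$. Its prior mass is at least $c/\log^2n$. Suppose that $Z=z$ and that $\Omega$ holds. At round $t\le n$, the log-likelihood ratio of a value $\tilde z>\epsilon_t$ against the value 0 is

$$-\frac{\tilde z}2\Big(W_{t-1}+(t-1)\Big(\frac{\tilde z}4-\frac z2\Big)\Big)\le0 .$$

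The value 0 has prior mass $1/2$, so $\Pi^{t-1}(Z>\epsilon_t)\le\Pi^{t-1}(Z=0)$. Therefore

$$\Pi^{t-1}(Z\le\epsilon_t)\ge1/2\qquad\text{for all }t\le n.\tag{16}$$

**Exact quantiles** If $\alpha_t\le1/2$, the index of $e_1$ is at least $(1-\epsilon_t)/2$ by (16), and it exceeds those of the side arms by (13). If $\alpha_t>1/2$, the side arms have nonpositive indices by symmetry, while that of $e_1$ is at least $1/4$. So $e_1$ wins every round.

**Sampled quantiles** The arm $e_1$ wins round $t$ if at least $k$ sample points have $Z\le\epsilon_t$ and the event bounded in (14) does not occur. These two events are independent, because the posterior is a product. Given $Z$ and the noise, the samples of different rounds of the fictitious game are also independent. So $e_1$ wins every round with conditional probability at least

$$\prod_{t\ge1}(1-b_t)\,\mathbb P\big(\mathrm{Bin}(m_t,1/2)\ge k\big).$$

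Every factor is positive, and the differences between the factors and 1 are summable. The product is therefore positive.

In both cases, with probability at least $c/\log^2n$, each of the $n$ rounds costs $z/2\ge\epsilon_n/16$. $\square$

### C.2 Proof of Theorem 2

**Lemma 3** *Let $d\ge3$, let $\pi$ have a log-concave density on $\mathbb R^d$, and let $\mathcal C$ and $h$ be as in Lemma 1. Suppose that $y>0$, $0<\alpha\le1$, and $\pi(b'\theta>y)\le2\alpha$ for all $b\in\mathcal C$. Then*

$$\pi(h>2y)\le C\alpha^{2/d}\log^d(e/\alpha).$$

For the uniform distribution on a convex body, Bárány and Larman [4] showed that the union of all half-spaces of mass $\alpha$ has mass $O(\alpha^{2/(d+1)})$. Lemma 3 is an analogue in which homogeneity saves one dimension.

**Proof of Lemma 3** The statement is invariant under linear changes of variables. A log-concave density with identity covariance is bounded by a constant depending on $d$, and gives mass at most $e^{1-x}$ to the points farther than $x\sqrt d$ from its mean [13]. After whitening and rescaling, we may thus assume that a ball $B$ of radius 1 has mass at least $1-\alpha$, and that the density is at most $C\log^d(e/\alpha)$.

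Let $\eta=\alpha^{2/d}$. The points of $B$ outside the convex set $\{h\le2y\}$ but within $\eta$ of it have volume at most $C\eta$. This follows from Steiner's formula, applied to the intersection of that set with the ball of radius 2 concentric with $B$. By Lemma 1, the other points of $B\cap\{h>2y\}$ have mass at most $C\alpha\eta^{-D}=C\alpha^{2/d}$. $\square$

**Upper bound in (i)** Return to a round of Section B.1 with $\delta_t<\alpha_t$. The posterior is log-concave. Its convolution with the uniform distribution on a centered ball of radius $\zeta$ has a log-concave density. By (6), this convolution satisfies the hypothesis of Lemma 3 with $y=2w_t+2\zeta$. Since $h$ is 2-Lipschitz, the lemma bounds $\Pi^{t-1}(h>4w_t+6\zeta)$. Letting $\zeta\to0$ gives

$$\Pi^{t-1}(h>4w_t)=\tilde O(\alpha_t^{2/d}).$$

We use this bound for $\epsilon\le\alpha_t^{2/d}$, and (7) for larger $\epsilon$. As $D\ge1$, the posterior mean of $h$ is at most

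$$4w_t+\tilde O(\alpha_t^{4/d})+C\alpha_t\int_{\alpha_t^{2/d}}^2\epsilon^{-D}d\epsilon=4w_t+\tilde O(\alpha_t^{4/d}).$$

Summing over $t$ gives the result.

**Lower bound in (i)** The prior used for the bound $\sqrt n$ in Section B.3 is log-concave. For the other term, take (3) with $\omega$ uniform in the unit ball of $\mathbb R^{d-1}$. A cap $\{a'\omega\ge1-\epsilon\}$ now has mass at most $C\epsilon^{d/2}$, so (13) becomes

$$C\epsilon^{d/2}<\alpha_t.\tag{17}$$

If $Z$ is the constant $\epsilon=cn^{-2\beta/d}$ with $c$ small, only $e_1$ is drawn. With probability at least $\epsilon/2$ we have $|\omega|\ge1-\epsilon/2$, and each round then costs at least $\epsilon/4$. Hence $R_n^B\ge n\epsilon^2/8$.

**Proof of (ii)** We follow Section C.1 with $\epsilon_t=ct^{-2\beta/d}$, where $c\le1/2$ is such that (17) holds for all $t$. The event $\Omega$ of (15) still has positive probability. Suppose that $\Omega$ holds and that $Z=z\in[\epsilon_n/8,\epsilon_n/4]$.

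For $2\le t\le n$, the posterior of $Z$ in the fictitious game is a Gaussian truncated to $[-1/2,1/2]$. Before truncation, its center is $z-2W_{t-1}/(t-1)\le\epsilon_t$. Reflection about $\epsilon_t$ maps $(\epsilon_t,1/2]$ into $[-1/2,\epsilon_t)$ without decreasing the density. This proves (16), which is clear for $t=1$. As in Section C.1, only $e_1$ is drawn.

The events $\Omega$, $\{Z\in[\epsilon_n/8,\epsilon_n/4]\}$ and $\{|\omega|\ge1-\epsilon_n/16\}$ are independent. They hold together with probability at least $c\epsilon_n^2$, and each round then costs at least $\epsilon_n/32$. Hence $R_n^B\ge cn\epsilon_n^3$. $\square$

### C.3 Proof of Proposition 2

**Proof of (i)** For the lower bound, use only the first $p$ coordinates. For the upper bound, we may assume $d\ge p\ge3$, as at the start of Section B.

The covering bound (2) is only needed on the support of the posterior. This support lies in $\binom dp$ linear subspaces of dimension $p$, both before and after the change of variables in Section B.2. Apply (2) within each subspace, after projecting $\mathcal C$ orthogonally onto it. This replaces $D$ by $(p-2)/2$ in (7) and (11), and the rest of the proof is unchanged.

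**Proof of (ii)** In the definition of $r$, take $S=C\sqrt{\log n}$ so large that $\mathbb P(|\theta|>S)\le\delta$ and $\mathbb E[|\theta|\mathbb 1_{|\theta|>S}]\le1/n$. Then $\mathbb E[\delta_t]\le2\delta$, and (5) still holds when $\delta_t<\alpha_t$.

The posterior is a mixture $\sum_ip_i\,\mathcal N(M_i,\Sigma_i)$ with as many components as the prior. The components with $p_i\le2\alpha_t$ have total mass at most $C\alpha_t$. For each other component, define $z_i$ by $\bar\Phi(z_i)=\alpha_t/p_i$, where $\bar\Phi$ is the standard Gaussian tail function. Then $0<z_i\le\sqrt{2\log(1/\alpha_t)}$, and

$$q_u(t)\ge u'M_i+z_i\|u\|_{\Sigma_i}\qquad\text{for all }u\in\mathcal U.$$

Write a draw from this component as $\theta=M_i+\Sigma_i^{1/2}g$, with $g$ standard Gaussian. If $|g|\le z_i$, then $u'\theta\le q_u(t)$ for all arms at once. Since $\mathbb P(|g|>z)\le C(1+z)^d\,\bar\Phi(z)$ for $z\ge0$,

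$$\Pi^{t-1}\big(\exists u:\ u'\theta>q_u(t)\big)=\tilde O(\alpha_t).$$

Outside this event, if $\theta\in E_t$ and $\delta_t<\alpha_t$, the regret of the round is at most $2w_t$ by (5). The remaining cases have probability $\tilde O(\alpha_t+1/n)$, and the regret of a round never exceeds $2|\theta|$. Hence $R_n^B=\tilde O\big(\sqrt n+\sum_t\alpha_t\big)$. $\square$
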